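\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\numberwithin{equation}{section}

\begin{document}

\title{A sharp last-iterate gradient bound for training with mixed precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixed precision training stores the weights accurately but evaluates gradients at a rounded copy of them. For a convex loss with an $L$-Lipschitz gradient and relative rounding error $u$, Hayford, Goldman-Wetzler, Wang, and Lu showed that gradient descent visits some point $\theta$ whose gradient norm is below $(2+\sqrt6)uL\norm{\theta}$. This leaves open whether rounding errors can accumulate afterwards and make the gradient large again. We bound the gradient at every iterate. The bound consists of an $O(1/T)$ transient and a floor of $(\pi/\sqrt6)uL$ times the largest weight norm so far. It holds for all learning rates $\eta\le1/L$, needs no strong convexity, and has no logarithmic factor. For $\eta=1/L$ we find the worst case exactly, for every number of steps and every sequence of error sizes: an error of size $\rho$ made $n$ steps earlier contributes $L^2\rho^2/n^2$ to the squared gradient norm. The constant $\pi/\sqrt6$ is therefore optimal in this error model. The same method gives the exact worst case of the loss value, in which errors do accumulate logarithmically.
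\end{abstract}

\section{Introduction}\label{sec:intro}

Training physics-informed neural networks~\cite{pinns} and deep operator networks~\cite{deeponet} is expensive in both time and memory. Mixed precision~\cite{micikevicius} lowers this cost by running the forward and backward passes in float16 and accumulating the updates in float32. Hayford et al.~\cite{hayford} found that it preserves accuracy on a range of scientific problems. To explain this, they modeled it as gradient descent with gradients taken at perturbed weights. Their main theorem says that, for a smooth convex loss, the gradient at some iterate is at most $2+\sqrt6$ times the natural rounding level.

Other analyses apply to the same iteration. Suppose that the perturbations have norm at most $\rho$. Inexact oracle theory~\cite{dgn,dgn2} covers gradients at shifted points and bounds the loss at averaged weights. Averaged guarantees are also known for quantized networks~\cite{li,eamaz}. The descent inequality for biased gradients~\cite{ajalloeian} bounds the smallest and the root mean square gradient norm by $L\rho$ in the limit, even without convexity. Work on sharpness-aware minimization shows that this level is attained~\cite{siyun,adly}. Under strong convexity with condition number $\kappa$, the same inequality controls the last iterate, but only at the level $\sqrt\kappa L\rho$. Further last-iterate or exact results concern other kinds of errors: summable errors~\cite{liang}, errors proportional to the gradient~\cite{vernimmen}, and stochastic gradient noise~\cite{grimmer}.

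In practice one keeps the last iterate, the problem is often ill-conditioned, and rounding errors are neither summable nor unbiased. We are not aware of an earlier $O(L\rho)$ bound on the last gradient that is uniform in both the training time and the conditioning. We prove such a bound and determine its best constant, which is $\pi/\sqrt6\approx1.28$ (Table~\ref{tab:compare}). It implies the theorem of Ref.~\cite{hayford} and adds an explicit number of iterations.

\begin{table}[htbp]
\centering
\caption{\textbf{Limiting bounds on the gradient norm when the weight errors have norm at most $\rho$.} In all rows the gradient is $L$-Lipschitz and $\eta\le1/L$.}
\label{tab:compare}
\begin{tabular}{l|lll}
\toprule
 & Loss & Iterates covered & Bound\\
\midrule
Hayford et al.~\cite{hayford} & convex & some iterate & $(2+\sqrt6)L\rho$\\
Descent inequality~\cite{ajalloeian,siyun,adly} & bounded below & best or mean square & $L\rho$\\
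Descent inequality & strongly convex & all late iterates & $\sqrt\kappa\,L\rho$\\
This paper & convex & all late iterates & $(\pi/\sqrt6)L\rho$, optimal\\
\bottomrule
\end{tabular}
\end{table}

Our proof draws on two lines of work. From performance estimation~\cite{drori,thg} we take weighted sums of interpolation inequalities, their conjugate form, and Huber functions as extremal examples. From the last-iterate analysis of subgradient methods we take suffix averages~\cite{shamir}, moving reference points~\cite{zamani}, and examples that use a new coordinate at each step~\cite{harvey}. Here the reference point is an average of the \emph{later gradients}, weighted so that the error coefficients become summable.

Sec.~\ref{sec:model} sets up the model, and Sec.~\ref{sec:failure} shows why treating rounding as an additive gradient error cannot give our result. The theorems and their sharpness are stated in Sec.~\ref{sec:theory}, and their limitations are discussed in Sec.~\ref{sec:conclusion}. The appendices contain the proofs.

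\section{Gradient descent with mixed precision}\label{sec:model}

\subsection{Model and assumptions}

We use the model of Ref.~\cite{hayford}. The weights $\theta_t\in\mathbb R^d$ follow
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t-\eta\nabla\loss(\theta_t+\delta\theta_t),\qquad t=0,1,\dots,
\end{equation}
and the rounding errors obey
\begin{equation}\label{eq:round}
\norm{\delta\theta_t}\le u\norm{\theta_t}.
\end{equation}
Norms are Euclidean, $0<u<1$, and float16 corresponds to $u=2^{-11}$. The errors may depend on the trajectory in any way. Two assumptions are in force throughout:
\begin{enumerate}
\item The loss $\loss$ is convex and has a minimizer $\theta^*$.
\item Its gradient is $L$-Lipschitz, and $0<\eta\le1/L$.
\end{enumerate}
We write
\[
h=\eta L\in(0,1],\qquad R=\norm{\theta_0-\theta^*},\qquad M_T=\max_{0\le t\le T}\norm{\theta_t},\qquad C_*=\frac{\pi}{\sqrt6}.
\]

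\subsection{The critical region}

Theorem 1 of Ref.~\cite{hayford} states that some iterate lies in the \emph{critical region}
\begin{equation}\label{eq:old}
\norm{\nabla\loss(\theta)}<(2+\sqrt6)\,uL\norm{\theta}.
\end{equation}
This requires a mild nondegeneracy condition, since the region is empty for $\loss(\theta)=\frac L2\norm\theta^2$ and $u=2^{-11}$. It suffices that the origin is not a minimizer. For a $\mu$-strongly convex loss with $\kappa=L/\mu$, Ref.~\cite{hayford} deduces that this iterate satisfies
\begin{equation}\label{eq:oldcor}
\norm{\theta-\theta^*}<(2+\sqrt6)\,\kappa u\norm\theta,\qquad
\loss(\theta)-\loss(\theta^*)<(15+6\sqrt6)\,\kappa Lu^2\norm\theta^2 .
\end{equation}

\section{Failure of the additive error model at the last iterate}\label{sec:failure}

The usual approach regards $\nabla\loss(\theta_t+\delta\theta_t)$ as the true gradient plus an error of norm at most $L\norm{\delta\theta_t}$. It leads to the descent inequality (see, e.g., Lemma 1 of Ref.~\cite{adly})
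\[
\loss(\theta_{t+1})\le\loss(\theta_t)-\frac\eta2\left(\norm{\nabla\loss(\theta_t)}^2-L^2\norm{\delta\theta_t}^2\right).
\]
Summing it gives the second row of Table~\ref{tab:compare}. Combining it with $2\mu(\loss-\loss(\theta^*))\le\norm{\nabla\loss}^2\le2L(\loss-\loss(\theta^*))$ gives the third.

General additive errors, however, do accumulate in the last gradient. For $\gamma\ge0$, consider the one-sided Huber function
\begin{equation}\label{eq:huber}
H_\gamma(s)=\begin{cases}s^2/2,&s\le\gamma,\\ \gamma s-\gamma^2/2,&s>\gamma,\end{cases}
\qquad H_\gamma'(s)=\min\{s,\gamma\}.
\end{equation}
It is convex, its derivative is $1$-Lipschitz, and $0$ is a minimizer. Let $\loss(\theta)=\sum_{j=0}^{k-1}H_{\epsilon/2}(\theta^{(j)})$ and $T=2^k-1$, and let $v_j$ denote the coordinate vectors. Starting from $\theta_0=0$, run
\[
\theta_{t+1}=\theta_t-\nabla\loss(\theta_t)+\epsilon v_j\qquad\text{when }2^j\le T-t<2^{j+1}.
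\]
Coordinate $j$ stays at zero until its block of $2^j$ steps begins. It gains at least $\epsilon/2$ in each step of the block and loses at most $\epsilon/2$ in each of the $2^j-1$ later steps. All coordinates thus end at or above $\epsilon/2$, and
\[
\norm{\nabla\loss(\theta_T)}=\frac\epsilon2\sqrt{\log_2(T+1)} .
\]
An $O(L\rho)$ bound that is uniform in $T$ must therefore use the fact that the computed vector is an exact gradient at a nearby point.

\section{Analysis of last-iterate accuracy for mixed precision}\label{sec:theory}

\subsection{Gradient of the training loss}

The influence of an error made $n\ge1$ steps earlier is measured by a coefficient $w_n$ that depends only on $n$ and $h$:
\begin{equation}\label{eq:weights}
p=\frac{1-h}{2-h},\qquad q_n=\frac{2-h}{h}(hn+p)^2,\qquad J=\sum_{n=1}^\infty\frac1{q_n},\qquad w_n=\frac1{(1-p^2J)\,q_n}.
\end{equation}
For $\eta=1/L$ this is simply $w_n=1/n^2$.

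\begin{theorem}\label{thm:main}
For every $T\ge1$ and arbitrary errors $\delta\theta_t$, the iteration \eqref{eq:update} satisfies
\begin{equation}\label{eq:main}
\norm{\nabla\loss(\theta_T)}^2\le\frac{R^2}{\eta^2(T+1)^2}+L^2\sum_{n=1}^Tw_n\norm{\delta\theta_{T-n}}^2,
\end{equation}
where $0<w_n\le1/(hn^2)$ and $\sum_{n\ge1}w_n\le\pi^2/6$. In particular, under Eq.~\eqref{eq:round},
\begin{equation}\label{eq:mainrel}
\norm{\nabla\loss(\theta_T)}^2\le\frac{R^2}{\eta^2(T+1)^2}+\frac{\pi^2}6\,u^2L^2M_T^2 .
\end{equation}
Both bounds remain true with $R$ replaced by $R'=\norm{\theta_0-\theta_T+\nabla\loss(\theta_T)/L}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Without errors and with $\eta=1/L$, Eq.~\eqref{eq:main} reduces to the known tight bound $LR/(T+1)$ on the gradient norm~\cite{thg,teboulle}. Because Eq.~\eqref{eq:main} does not use Eq.~\eqref{eq:round}, it also covers weights that underflow, and it holds for each realization of stochastic rounding.

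\begin{corollary}\label{cor:region}
Assume Eq.~\eqref{eq:round}.
\begin{enumerate}
\item[(a)] Whenever $\tau=h(T+1)>1$,
\[
\norm{\nabla\loss(\theta_T)}\le\left(C_*u+\frac{2+C_*u}{\tau-1}\right)LM_T .
\]
\item[(b)] If $M=\limsup_t\norm{\theta_t}$ is finite, then $\limsup_t\norm{\nabla\loss(\theta_t)}\le C_*uLM$, and
\[
\limsup_{t\to\infty}\big(\norm{\nabla\loss(\theta_t)}-C_*uL\norm{\theta_t}\big)\le2.2\,u^{3/2}LM .
\]
\item[(c)] If the origin is not a minimizer and $C>C_*$, then $\norm{\nabla\loss(\theta_t)}<CuL\norm{\theta_t}$ for infinitely many $t$.
\item[(d)] If $hT<u^{-2}$, then $M_T\le(\norm{\theta^*}+R)/(1-u\sqrt{hT})$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:region}.
\end{proof}

Part (c) recovers the theorem of Ref.~\cite{hayford}. Part (a) gives a waiting time that does not depend on the initialization or on the location of the minimizer. For float16, it yields $\norm{\nabla\loss(\theta_T)}\le(2+\sqrt6)uLM_T$ at \emph{every} $T\ge1300/(\eta L)$, and the constant decreases to $C_*$ as training continues.

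\subsection{Value of the training loss}

A different average of the gradients bounds the loss value. The first term below is the error-free bound of Drori and Teboulle~\cite{drori}.

\begin{theorem}\label{thm:loss}
For every $T\ge1$ and arbitrary errors $\delta\theta_t$,
\begin{equation}\label{eq:loss}
\loss(\theta_T)-\loss(\theta^*)\le\frac{LR^2}{4hT+2}+L\sum_{n=1}^T\frac{\norm{\delta\theta_{T-n}}^2}{4n-2}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:loss}.
\end{proof}

With strong convexity, the limiting bounds can be expressed through $\theta^*$ alone.

\begin{corollary}\label{cor:strong}
Let $\loss$ be $\mu$-strongly convex with $\kappa=L/\mu$. Assume Eq.~\eqref{eq:round} and $\sigma:=u\sqrt{(\kappa+1)/2}<1$, and put $\rho=u\norm{\theta^*}/(1-\sigma)$. Then
\begin{gather*}
\limsup_{t\to\infty}\norm{\nabla\loss(\theta_t)}\le C_*L\rho,\qquad
\limsup_{t\to\infty}\norm{\theta_t-\theta^*}\le\sqrt{\frac{\kappa+1}2}\,\rho,\\
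\limsup_{t\to\infty}\big(\loss(\theta_t)-\loss(\theta^*)\big)\le\min\left\{C_*\sqrt{\frac{\kappa+1}2},\ 1+\frac14\ln\frac\kappa h\right\}L\rho^2 .
\end{gather*}
If $\theta^*\ne0$ and $\sigma\le1/3$, then all but finitely many iterates lie in the critical region \eqref{eq:old}.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:strong}.
\end{proof}

For float16, $\sigma\le1/3$ holds whenever $\kappa\le9\cdot10^5$. The bounds cover all late iterates and grow more slowly in $\kappa$ than those in Eq.~\eqref{eq:oldcor}. The distance estimate is a standard contraction argument, in the spirit of Ref.~\cite{dgn2}, and serves here to keep the iterates bounded.

\subsection{Sharpness of the bounds}

\begin{theorem}\label{thm:sharp}
Let $\eta=1/L$.
\begin{enumerate}
\item[(a)] For all $T\ge1$ and $R,\rho_0,\dots,\rho_{T-1}\ge0$, there are a loss on $\mathbb R^{T+1}$ and a run with $\norm{\theta_0-\theta^*}=R$ and $\norm{\delta\theta_t}=\rho_t$ for which Eq.~\eqref{eq:main} is an equality. The same is true, with another loss, of Eq.~\eqref{eq:loss}.
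\item[(b)] For all $u$ and $N\ge1$, there are a loss and a periodic run obeying Eq.~\eqref{eq:round} such that, once per period,
\[
\norm{\nabla\loss(\theta_t)}\ge\left(\frac{\sum_{n=1}^Nn^{-2}}{1+Nu^2}\right)^{1/2}uL\max_s\norm{\theta_s}.
\]
\item[(c)] For all $u$ and $\epsilon>0$, there are a loss and a periodic run obeying Eq.~\eqref{eq:round} such that $\norm{\nabla\loss(\theta_t)}\ge(1-\epsilon)L\norm{\theta_t}$ once per period.
\end{enumerate}
In (b) and (c), the run starts at a minimizer and the origin is not a minimizer.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Taking $N=\lceil1/u\rceil$ in part (b) gives the constant $C_*-O(u)$, so no constant smaller than $C_*$ is valid for all $u$. For $u=2^{-11}$, the best constant lies between $1.2820$ and $1.2826$. In particular, the level $L\rho$ known for the best iterate is false for the last one.

Part (c) shows that the iterates can leave the critical region infinitely often, and that $M_T$ cannot in general be replaced by $\norm{\theta_T}$. Part (a) shows that errors of constant size $\rho$ can raise the loss by at least $\frac14L\rho^2\ln T$. Hence Theorem~\ref{thm:main} cannot be obtained by inserting a loss bound into $\norm{\nabla\loss}^2\le2L(\loss-\loss(\theta^*))$.

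\section{Conclusions}\label{sec:conclusion}

For a smooth convex loss, errors in the weights do not build up in the gradient. Their influence on its squared norm decays like the inverse square of their age, so all late gradients are asymptotically within a factor $\pi/\sqrt6$ of the rounding level. At the learning rate $1/L$, our formulas for the gradient and the loss are the exact worst cases.

Some questions remain open. The constant is optimal over the range $\eta\le1/L$, but we have not found the best constant for each smaller learning rate. The extremal errors are allowed by Eq.~\eqref{eq:round} but need not arise from rounding to nearest. The possible gain from either refinement is small. For $\loss(\theta)=\frac L2(\theta-1)^2$ and any learning rate, a weight just below $1+u$ rounds to $1$ and never moves, so no constant below $1/(1+u)$ can hold. Finally, like Ref.~\cite{hayford}, we assume convexity and model only errors that act as perturbations of the weights.

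\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Dividing $\loss$ by $L$, we may take $L=1$ and $\eta=h$. Eq.~\eqref{eq:main} concerns arbitrary errors and is invariant under translations. To prove it, we may therefore place the origin at $\theta_T-\nabla\loss(\theta_T)$. Eq.~\eqref{eq:mainrel} then follows from it in the original coordinates.

\paragraph{Step 1: Reversing time.}
Put $x_n=\theta_{T-n}$ for $0\le n\le T$. Let $e_0=0$ and $e_n=\delta\theta_{T-n}$ for $n\ge1$, and define
\[
y_n=x_n+e_n,\qquad g_n=\nabla\loss(y_n),\qquad z_n=y_n-g_n .
\]
We have to bound $g_0=\nabla\loss(\theta_T)$. Our choice of origin means that $x_0=g_0$ and $z_0=0$. For $n\ge1$, Eq.~\eqref{eq:update} gives
\begin{equation}\label{eq:back}
x_n=x_{n-1}+hg_n,\qquad z_n=x_{n-1}-(1-h)g_n+e_n .
\end{equation}

Let $y,y'$ be any two points, with gradients $g,g'$. A convex function with $1$-Lipschitz gradient satisfies~\cite[Theorem 2.1.5]{nesterov}
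\[
\loss(y)\ge\loss(y')+\ip{g'}{y-y'}+\tfrac12\norm{g-g'}^2 .
\]
Define $\phi(y)=\ip{\nabla\loss(y)}y-\frac12\norm{\nabla\loss(y)}^2-\loss(y)+\text{const}$, with the constant chosen so that $\phi(y_0)=0$. Expanding the square turns the last inequality into
\begin{equation}\label{eq:phi}
\phi(y)-\phi(y')\le\ip{y-g}{g-g'} .
\end{equation}
Taking $y=y_0$ and using $z_0=0$ shows that $\phi\ge0$ everywhere.

\paragraph{Step 2: Averaging the gradients.}
Given numbers $\beta_n\in(0,1]$, let $B_0=g_0$, $\Phi_0=0$, and
\[
B_n=(1-\beta_n)B_{n-1}+\beta_ng_n,\qquad\Phi_n=(1-\beta_n)\Phi_{n-1}+\beta_n\phi(y_n).
\]
The pair $(B_n,\Phi_n)$ is a convex combination of the pairs $(g_m,\phi(y_m))$ with $m\le n$. In particular, $\Phi_n\ge0$. Since Eq.~\eqref{eq:phi} is affine in $(g',\phi(y'))$, it remains valid when this pair is replaced by any $(B_n,\Phi_n)$. Using $(B_{n-1},\Phi_{n-1})$ with $y=y_n$ and multiplying by $\beta_n$, we get
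\begin{equation}\label{eq:incr}
\Phi_n-\Phi_{n-1}\le\ip{z_n}{B_n-B_{n-1}} .
\end{equation}
Using $(B_T,\Phi_T)$ with $y=\theta^*$, we get
\begin{equation}\label{eq:end}
\phi(\theta^*)+\ip{\theta^*}{B_T}\le\Phi_T .
\end{equation}

\paragraph{Step 3: A telescoping identity.}
Set $c=p^2$, $r_n=hn$, and $s_n=1+hn$. We choose
\[
\beta_n=\frac h{s_n+c/r_n}\in(0,1],\qquad\text{and put}\qquad\zeta_n=\frac{B_n-B_{n-1}}{r_n},\quad Z_n=\sum_{m=1}^n\zeta_m,\quad Z_0=0 .
\]
Then $hg_n=hB_{n-1}+(r_ns_n+c)\zeta_n$. Starting from $x_0=B_0$, Eq.~\eqref{eq:back} gives by induction
\begin{equation}\label{eq:x}
x_n=s_nB_n+cZ_n .
\end{equation}
Since $s_{n-1}-(1-h)=r_n$, it also gives
\[
z_n=r_nB_{n-1}+cZ_{n-1}-\frac{1-h}h(r_ns_n+c)\zeta_n+e_n .
\]
We take the inner product with $2\zeta_n$ and use
\begin{align*}
2r_n\ip{B_{n-1}}{\zeta_n}&=\norm{B_n}^2-\norm{B_{n-1}}^2-r_n^2\norm{\zeta_n}^2,\\
2\ip{Z_{n-1}}{\zeta_n}&=\norm{Z_n}^2-\norm{Z_{n-1}}^2-\norm{\zeta_n}^2 .
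\end{align*}
The total coefficient of $-\norm{\zeta_n}^2$ is
\[
r_n^2+c+\frac{2(1-h)}h(r_n^2+r_n+c)=\frac{2-h}h(r_n^2+2pr_n+p^2)=q_n .
\]
Therefore
\begin{equation}\label{eq:tele}
2\ip{z_n}{\zeta_n}=\norm{B_n}^2-\norm{B_{n-1}}^2+c\big(\norm{Z_n}^2-\norm{Z_{n-1}}^2\big)+2\ip{e_n}{\zeta_n}-q_n\norm{\zeta_n}^2 .
\end{equation}

Let $\omega$ be either $\theta^*$ or $0$, and put $D=x_T-\omega$. Then $\norm D$ equals $R$ or $R'$, respectively. In both cases $\Phi_T\ge\ip\omega{B_T}$, by Eq.~\eqref{eq:end} and $\phi\ge0$. Eq.~\eqref{eq:incr} and summation by parts yield
\[
\sum_{n=1}^T\ip{z_n}{\zeta_n}\ge\sum_{n=1}^T\frac{\Phi_n-\Phi_{n-1}}{r_n}
=\frac{\Phi_T}{r_T}+\sum_{n=1}^{T-1}\left(\frac1{r_n}-\frac1{r_{n+1}}\right)\Phi_n
\ge\frac{\Phi_T}{s_T}\ge\frac{\ip\omega{B_T}}{s_T}.
\]
Moreover, by Eq.~\eqref{eq:x},
\[
\norm{B_T}^2-\frac{2\ip\omega{B_T}}{s_T}\le\Big\lVert B_T-\frac\omega{s_T}\Big\rVert^2=\frac{\norm{D-cZ_T}^2}{s_T^2}.
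\]
Summing Eq.~\eqref{eq:tele} over $n$ and applying these two estimates, we obtain
\begin{equation}\label{eq:key}
\norm{g_0}^2\le\frac{\norm{D-cZ_T}^2}{s_T^2}+c\norm{Z_T}^2+\sum_{n=1}^T\big(2\ip{e_n}{\zeta_n}-q_n\norm{\zeta_n}^2\big).
\end{equation}
If $h=1$, then $c=0$, $s_T=T+1$, and $q_n=n^2$. Each summand is at most $\norm{e_n}^2/n^2$, which proves the theorem in this case. From now on $h<1$, so that $0<p<1/2$.

\paragraph{Step 4: Eliminating $Z_T$.}
Note that $1/q_n=(1-p)h/(hn+p)^2$ and $p\le1-h$. Write $J_T=\sum_{n=1}^T1/q_n$. Comparison with the integral of $(t+p)^{-2}$ gives
\begin{equation}\label{eq:J}
J_T\le J\le\frac{1-p}p,\qquad J-J_T\ge\frac{1-p}{hT+h+p}\ge\frac{1-p}{s_T}.
\end{equation}
Hence $1-cJ\ge1-p(1-p)\ge1-p$, which shows that $0<w_n\le h/(hn+p)^2\le1/(hn^2)$.

We split $q_n$ into $(1-cJ)q_n$ and $cJq_n$. The first part absorbs the errors:
\[
2\ip{e_n}{\zeta_n}-(1-cJ)q_n\norm{\zeta_n}^2\le w_n\norm{e_n}^2 .
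\]
For the second part, the Cauchy--Schwarz inequality gives $\norm{Z_T}^2\le J_T\sum_{n=1}^Tq_n\norm{\zeta_n}^2$. With Eq.~\eqref{eq:J}, this implies
\[
cJ\sum_{n=1}^Tq_n\norm{\zeta_n}^2-c\norm{Z_T}^2\ge c\,\frac{J-J_T}{J_T}\norm{Z_T}^2\ge\frac{cp}{s_T}\norm{Z_T}^2=\frac{\norm{cZ_T}^2}{p\,s_T}.
\]
By convexity of the squared norm,
\[
\frac{\norm{D-cZ_T}^2}{s_T^2}\le\frac{\norm D^2}{s_T(s_T-p)}+\frac{\norm{cZ_T}^2}{p\,s_T}.
\]
Inserting the last three estimates into Eq.~\eqref{eq:key} leaves
\[
\norm{g_0}^2\le\frac{\norm D^2}{s_T(s_T-p)}+\sum_{n=1}^Tw_n\norm{e_n}^2 .
\]
Since $s_T\ge s_T-p\ge h(T+1)$, this proves Eq.~\eqref{eq:main}, with $R$ and with $R'$.

\paragraph{Step 5: Summing the coefficients.}
Let $S=\pi^2/6$ and $W=\sum_{n\ge1}w_n=J/(1-p^2J)$. It remains to show that $W\le S$.

Suppose first that $h\le3/4$. Convexity of $(t+p)^{-2}$ gives
\[
J\le(1-p)\int_{h/2}^\infty\frac{dt}{(t+p)^2}=\frac1{(2-h)(p+h/2)}=\frac1{1-h^2/2}.
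\]
Also $p\le(2-h)/4$, because $4(1-h)\le(2-h)^2$. Thus
\[
\frac1W=\frac1J-p^2\ge1-\frac{h^2}2-\frac{(2-h)^2}{16}.
\]
The right side is concave in $h$. It equals $3/4$ at $h=0$ and $159/256$ at $h=3/4$. Both values exceed $0.62>1/S$, so $W\le S$.

Now suppose that $a=1-h\le1/4$. Here
\[
q_n=(1-a^2)n^2+2an+\frac{a^2}{1-a^2},
\]
so $q_1\ge1+2a$ and $q_n\ge(1-a^2)n^2$. Therefore
\[
J\le\frac1{1+2a}+\frac{S-1}{1-a^2}=S-\frac{2a}{1+2a}+\frac{(S-1)a^2}{1-a^2}\le S-\frac43a+a^2\le S-a .
\]
Since $p\le a$, we also have $Sp^2J\le S^2a^2\le a$. Adding the two bounds gives $J+Sp^2J\le S$, which is $W\le S$. \qed

\section{Proof of Corollary~\ref{cor:region}}\label{app:region}

(a) Let $G=\norm{\nabla\loss(\theta_T)}/L$, so that $R'\le2M_T+G$. Eq.~\eqref{eq:mainrel} with $R'$ gives $G\le(2M_T+G)/\tau+C_*uM_T$. Solving for $G$ proves the claim.

\medskip\noindent
(b) The iterates are bounded and the $w_n$ are summable. By the reverse Fatou lemma, we may pass the upper limit inside the sum in Eq.~\eqref{eq:main}. This gives $\limsup_t\norm{\nabla\loss(\theta_t)}\le C_*uLM$.

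Next, $\norm{\theta_{t+1}-\theta_t}\le\eta\norm{\nabla\loss(\theta_t)}+hu\norm{\theta_t}$, so $\limsup_t\norm{\theta_{t+1}-\theta_t}\le bM$ with $b=(C_*+1)hu$. Put $d_{T,n}=\max\{\norm{\theta_{T-n}}-\norm{\theta_T},0\}$. For each fixed $n$, it follows that $\limsup_Td_{T,n}\le M\min\{1,bn\}$. Eq.~\eqref{eq:main} and Minkowski's inequality give
\[
\norm{\nabla\loss(\theta_T)}\le\frac R{\eta(T+1)}+C_*uL\norm{\theta_T}+uL\Big(\sum_{n=1}^Tw_nd_{T,n}^2\Big)^{1/2}.
\]
Using $w_n\le1/(hn^2)$ and the reverse Fatou lemma again,
\[
\limsup_{T\to\infty}\sum_{n=1}^Tw_nd_{T,n}^2\le\frac{M^2}h\int_0^\infty\min\{t^{-2},b^2\}\,dt=\frac{2bM^2}h=2(C_*+1)uM^2 .
\]
The claim follows because $\sqrt{2(C_*+1)}<2.2$.

\medskip\noindent
(c) If the iterates are unbounded, then $\norm{\theta_T}=M_T>0$ for infinitely many $T$, and (a) applies. If they are bounded, then $M>0$. Otherwise $\theta_t\to0$, and (b) would force $\nabla\loss(0)=0$. We then apply the first bound in (b) along a subsequence with $\norm{\theta_t}\to M$.

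\medskip\noindent
(d) We prove a recursion that is also needed in Appendix~\ref{app:strong}. If $\loss$ is $\mu$-strongly convex, where $\mu=0$ is allowed, then
\begin{equation}\label{eq:dist}
\norm{\theta_{t+1}-\theta^*}^2\le\left(1-\frac{2h\mu}{L+\mu}\right)\norm{\theta_t-\theta^*}^2+h\norm{\delta\theta_t}^2 .
\end{equation}
Take $L=1$, and put $x=\theta_t-\theta^*$, $e=\delta\theta_t$, $y=x+e$, $g=\nabla\loss(\theta^*+y)$, and $z=y-g$. The standard inequality $(1+\mu)\ip gy\ge\norm g^2+\mu\norm y^2$~\cite[Theorems 2.1.5 and 2.1.12]{nesterov} is equivalent to $\norm z^2\le(1-\mu)\ip zy$. For $\mu<1$, we use $x-g=z-e$ to get
\begin{align*}
\norm{x-g}^2&=\norm z^2-2\ip zy+2\ip zx+\norm e^2\\
&\le-\frac{1+\mu}{1-\mu}\norm z^2+2\ip zx+\norm e^2\le\frac{1-\mu}{1+\mu}\norm x^2+\norm e^2 .
\end{align*}
For $\mu=1$ the final bound holds because $z=0$. Since $x-hg=(1-h)x+h(x-g)$, convexity of the squared norm gives Eq.~\eqref{eq:dist}.

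With $\mu=0$, we obtain $\norm{\theta_t-\theta^*}^2\le R^2+hTu^2M_T^2$ for $t\le T$. Hence $M_T\le\norm{\theta^*}+R+u\sqrt{hT}M_T$, which is (d). \qed

\section{Proof of Theorem~\ref{thm:loss}}\label{app:loss}

We keep the normalization and Steps 1 and 2 of Appendix~\ref{app:main}, but choose $\beta_n=1/(2n)$. With $\Delta_n=B_n-B_{n-1}$, this means $g_n=B_{n-1}+2n\Delta_n$. By Eq.~\eqref{eq:back},
\[
\ip{z_n}{\Delta_n}=\ip{x_n}{B_n}-\ip{x_{n-1}}{B_{n-1}}-\ip{g_n}{hB_{n-1}+\Delta_n}+\ip{e_n}{\Delta_n}.
\]
Let $a_n=hn+\frac12$. Expanding both sides verifies that
\[
\ip{g_n}{hB_{n-1}+\Delta_n}=a_n\norm{B_n}^2-a_{n-1}\norm{B_{n-1}}^2+(2n-a_n)\norm{\Delta_n}^2 .
\]
Put $P_n=\ip{x_n}{B_n}-a_n\norm{B_n}^2$. Since $2n-a_n\ge n-\frac12$, Eq.~\eqref{eq:incr} gives
\[
\Phi_n-\Phi_{n-1}\le P_n-P_{n-1}+\ip{e_n}{\Delta_n}-\left(n-\tfrac12\right)\norm{\Delta_n}^2\le P_n-P_{n-1}+\frac{\norm{e_n}^2}{4n-2}.
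\]
From $x_0=y_0=B_0=g_0$ we get $P_0=\frac12\norm{g_0}^2$ and $\phi(\theta^*)=\loss(\theta_T)-\loss(\theta^*)-\frac12\norm{g_0}^2$. Summing over $n$ and using Eq.~\eqref{eq:end}, we find
\[
\loss(\theta_T)-\loss(\theta^*)\le\ip{x_T-\theta^*}{B_T}-a_T\norm{B_T}^2+\sum_{n=1}^T\frac{\norm{e_n}^2}{4n-2}.
\]
The first two terms add up to at most $R^2/(4a_T)=R^2/(4hT+2)$. \qed

\section{Proof of Corollary~\ref{cor:strong}}\label{app:strong}

Let $d_t=\norm{\theta_t-\theta^*}$ and $\alpha=2h/(\kappa+1)\in(0,1]$, so that $hu^2=\alpha\sigma^2$. We insert $\norm{\theta_t}^2\le d_t^2/\sigma+\norm{\theta^*}^2/(1-\sigma)$ into Eqs.~\eqref{eq:round} and \eqref{eq:dist} and obtain
\[
d_{t+1}^2\le\big(1-\alpha(1-\sigma)\big)d_t^2+\frac{\alpha\sigma^2}{1-\sigma}\norm{\theta^*}^2 .
\]
Hence $\limsup_td_t\le\sigma\norm{\theta^*}/(1-\sigma)=\sqrt{(\kappa+1)/2}\,\rho$, and so $\limsup_tu\norm{\theta_t}\le\rho$. The gradient bound now follows from Corollary~\ref{cor:region}(b). The first loss bound follows from $\loss(\theta_t)-\loss(\theta^*)\le\norm{\nabla\loss(\theta_t)}\,d_t$.

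For the second loss bound, we apply Theorem~\ref{thm:loss} to the last $N=\lceil\kappa/h\rceil$ steps before time $t$. Since $2N-1\le3\kappa/h$,
\[
\limsup_{t\to\infty}\big(\loss(\theta_t)-\loss(\theta^*)\big)\le\left(\frac{\kappa+1}{8\kappa+4}+\frac12+\frac{\ln(2N-1)}4\right)L\rho^2\le\left(1+\frac14\ln\frac\kappa h\right)L\rho^2 ,
\]
where we used $\frac16+\frac12+\frac14\ln3<1$.

Finally, $\liminf_tu\norm{\theta_t}\ge(1-2\sigma)\rho$. If $\theta^*\ne0$ and $\sigma\le1/3$, then
\[
\limsup_{t\to\infty}\frac{\norm{\nabla\loss(\theta_t)}}{uL\norm{\theta_t}}\le3C_*<2+\sqrt6 ,
\]
which proves the last statement. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We take $L=\eta=1$. Multiplying the loss by $L$ gives the general case.

\medskip\noindent
(a) Put $\rho_{-1}=R$ and $\gamma_n=\rho_{T-n}/n$ for $1\le n\le T+1$. With $H_\gamma$ from Eq.~\eqref{eq:huber}, let
\[
\loss(\theta)=\sum_{n=1}^{T+1}H_{\gamma_n}(\theta^{(n)}),\qquad\theta^*=0,\qquad\theta_0=Rv_{T+1},\qquad\delta\theta_t=-\rho_tv_{T-t}.
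\]
Coordinate $n\le T$ is zero up to time $T-n$. At that time its derivative is evaluated at $-\rho_{T-n}$, so at time $T-n+1$ the coordinate equals $\rho_{T-n}=n\gamma_n$. The latter also holds for $n=T+1$, by the choice of $\theta_0$. Each of the remaining $n-1$ steps subtracts $\gamma_n$. Thus
\[
\nabla\loss(\theta_T)=\theta_T=(\gamma_1,\dots,\gamma_{T+1}),\qquad
\norm{\nabla\loss(\theta_T)}^2=\frac{R^2}{(T+1)^2}+\sum_{n=1}^T\frac{\rho_{T-n}^2}{n^2}.
\]
For Eq.~\eqref{eq:loss}, take $\gamma_n=\rho_{T-n}/(2n-1)$ instead. Coordinate $n$ then ends at $n\gamma_n$, and $H_{\gamma_n}(n\gamma_n)=\rho_{T-n}^2/(4n-2)$. Summing over $1\le n\le T+1$ gives equality.

\medskip\noindent
For (b) and (c), we use the first construction with its last summand replaced by $\frac12(\theta^{(T+1)}-1)^2$, and we start at the minimizer $\theta_0=v_{T+1}$. The last coordinate stays at $1$, and the others move as before. With $\Gamma^2=\sum_{n=1}^T\rho_{T-n}^2/n^2$, we have
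\[
\norm{\nabla\loss(\theta_T)}=\Gamma,\qquad\norm{\theta_T}^2=1+\Gamma^2 .
\]
One further step with $\delta\theta_T=0$ returns to $\theta_0$, so the run can be repeated with period $T+1$. It remains to choose error sizes that obey Eq.~\eqref{eq:round}.

\medskip\noindent
(b) Take $T=N$ and $\rho_t=u$. Then $1\le\norm{\theta_t}^2\le1+Nu^2$ for all $t$, so Eq.~\eqref{eq:round} holds. The claim follows from $\Gamma^2=u^2\sum_{n=1}^Nn^{-2}$.

\medskip\noindent
(c) Take $T=2K$. Let $\rho_t=\frac u2(1+u^2/4)^{t/2}$ for $0\le t<K$, and $\rho_t=0$ for $K\le t<T$. For $s<t\le K$, coordinate $T-s$ of $\theta_t$ equals $\rho_s(T-t+1)/(T-s)\ge\rho_s/2$. Hence, for $t\le K$,
\[
\norm{\theta_t}^2\ge\frac14\Big(1+\sum_{s=0}^{t-1}\rho_s^2\Big)=\frac14\left(1+\frac{u^2}4\right)^t,
\]
and Eq.~\eqref{eq:round} holds. Moreover, $\Gamma^2\ge\big((1+u^2/4)^K-1\big)/(4K^2)$, which tends to infinity with $K$. So $\Gamma/\sqrt{1+\Gamma^2}\ge1-\epsilon$ for large $K$. \qed

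\end{document}
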